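# Fixed point constraints of uniformly Lipschitzian mappings: Polyak–Łojasiewicz sets and Hölder retractions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $T$ be a self-mapping of a closed convex subset of a real Hilbert space, all of whose iterates are $L$-Lipschitz. We show that, up to isometry, the nonempty fixed point sets of such mappings with $L<\pi/2$ are exactly the minimizer sets of functions on Hilbert spaces that have a Lipschitz gradient and satisfy the global Polyak–Łojasiewicz inequality. For $L=\pi/2$, every nonempty closed set occurs up to isometry. We also answer both parts of a question of Wiśnicki. On a bounded closed convex subset of a uniformly convex Banach space, the Goebel–Kirk condition makes the fixed point set a Hölder retract. It need not be a Lipschitz retract, even in an infinite-dimensional Hilbert space with $L$ arbitrarily close to $1$. Finally, let $\alpha^*(L)$ be the supremum of the Hölder exponents valid on all bounded closed convex subsets of Hilbert spaces. We prove that $\alpha^*(L)$ is comparable to $\pi/2-L$ for $1<L<\pi/2$, and that $1-\alpha^*(1+\theta)\sim2\theta/\log(1/\theta)$ as $\theta\downarrow0$.

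**MSC:** 47H09; 47H10; 54C15; 90C26

**Keywords:** Uniformly Lipschitzian mapping; Fixed point constraint; Polyak–Łojasiewicz inequality; Hölder retraction; Snowflake

## 1 Introduction

In what follows, $\mathcal H$ is a real Hilbert space and, unless stated otherwise, $C\subset\mathcal H$ is nonempty, closed and convex. We write $\operatorname{Fix}(T)$ for the fixed point set of $T:C\to C$. Consider the condition
$$\|T^kx-T^ky\|\le(1+\theta_k)\|x-y\|\qquad\forall x,y\in C,\ k\ge1.$$
The mapping $T$ is *asymptotically nonexpansive* if this holds with $\theta_k\to0$. It is *uniformly $L$-Lipschitzian* if it holds with $1+\theta_k=L\ge1$ for all $k$.

In 2021, He et al. [1] studied the bilevel equilibrium problem
$$\text{find }x^*\in\Omega\text{ such that }\Psi(x^*,y)\ge0\quad\forall y\in\Omega,\tag{1.1}$$
where $\Psi$ is strongly monotone and one of the constraints defining $\Omega$ is $x\in\operatorname{Fix}(T)$. They proved strong convergence of two implicit extragradient schemes under hypotheses that include $\sum_k\theta_k<\infty$. Their approach depends on the convexity of $\operatorname{Fix}(T)$, which follows from $\theta_k\to0$ [2]. This raises a basic question: which constraint sets arise when $\theta_k$ merely stays below a positive level?

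The existence of fixed points is well understood. In 1973, Goebel and Kirk [3] proved it on bounded closed convex subsets of a uniformly convex Banach space, with modulus of convexity $\delta$, under the condition
$$L\bigl(1-\delta(1/L)\bigr)<1.\tag{1.2}$$
For bounded sets in Hilbert space, Lifschitz [4] proved existence for $L<\sqrt2$, and Baillon [5] gave a fixed-point-free example with $L=\pi/2$. Very recently, Ma [6] proved existence for all $L<\pi/2$; see also [7].

On the other hand, less is known about the shape of $\operatorname{Fix}(T)$. Sędłak and Wiśnicki [8] showed that it is a continuous retract of $C$ under (1.2). Following work of Pérez García and Fetter Nathansky [9], Wiśnicki [10] obtained a Hölder retraction in Hilbert space for $L<\sqrt2$. He ended by asking whether, under (1.2), the fixed point set is a Lipschitz or a Hölder retract. We know of no earlier answer to either part.

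Our description of fixed point sets uses a notion from optimization [11]. A function $f:\mathcal H\to[0,\infty)$ with nonempty zero set $Z(f)$ is a *PL function with condition number $\kappa\ge1$* if, for some $\beta>0$, its gradient is $\beta$-Lipschitz and
$$\|\nabla f(x)\|^2\ge\frac{2\beta}{\kappa}f(x)\qquad\forall x\in\mathcal H.\tag{1.3}$$
For $1<L<\pi/2$, let $\alpha^*(L)$ be the supremum of those $a\in(0,1]$ with the following property: for every bounded $C$ in every Hilbert space and every uniformly $L$-Lipschitzian $T:C\to C$, there is an $a$-Hölder retraction of $C$ onto $\operatorname{Fix}(T)$.

We prove three results.

1. A nonempty closed set lying in a closed affine subspace of infinite codimension in $\mathcal H$ is the fixed point set of a uniformly $L$-Lipschitzian self-mapping of $\mathcal H$, for some $L<\pi/2$, if and only if it is the zero set of a PL function (Corollary 3.1).
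2. In the Goebel–Kirk setting, (1.2) always gives a Hölder retraction (Theorem 3.3). A Lipschitz retraction can fail to exist for every $L>1$, even in Hilbert space (Theorem 4.2).
3. We determine the order of $\alpha^*(L)$ at $\pi/2$ and the leading term of $1-\alpha^*(L)$ at $1$ (Theorem 4.3).

All our counterexamples are infinite-dimensional.

## 2 Preliminaries

The letters $c,K$ denote positive constants that may change from line to line. They are absolute unless we say otherwise. We write $S$ for the right shift on $\ell^2$, $e_1$ for the first basis vector, $B_R$ for a closed ball of radius $R$ about the origin, and $\operatorname{LIM}$ for a fixed Banach limit. A nonnegative function with $\beta$-Lipschitz gradient satisfies $\|\nabla f\|^2\le2\beta f$.

**Lemma 2.1** (see [10]). *Let $A$ be an $M$-Lipschitz self-mapping of a closed subset of a Banach space, where $M\ge1$. Suppose that $\|A^{n+1}x-A^nx\|\le b\gamma^n$ for all $n$ and all $x$ in a bounded set $D$, where $0<\gamma<1$. Then $\lim_nA^n$ is Hölder on $D$ with exponent $\log(1/\gamma)/\log(M/\gamma)$.*

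For $0<\alpha<1$, an *$\alpha$-snowflake* is a set bi-Lipschitz equivalent to a nondegenerate compact interval with the metric $|x-y|^\alpha$.

**Lemma 2.2.** *If $a>\alpha$, every $a$-Hölder curve in an $\alpha$-snowflake is constant. Hence an $\alpha$-snowflake is not an $a$-Hölder retract of any convex set.*

*Proof.* Such a curve gives a real function on an interval with Hölder exponent $a/\alpha>1$, which must be constant. For the last assertion, restrict a retraction to a segment joining two points of the snowflake. □

The next lemma collects standard facts about Moreau envelopes.

**Lemma 2.3.** *Let $v:\mathcal H\to\mathbb R\cup\{\infty\}$ be proper and lower semicontinuous, with $v+\rho\|\cdot\|^2$ convex, and let $\lambda>\rho\ge0$. Then $v+\lambda\|\cdot-x\|^2$ has a unique minimizer $Px$, and*
$$v(w)+\lambda\|w-x\|^2\ge v(Px)+\lambda\|Px-x\|^2+(\lambda-\rho)\|w-Px\|^2\quad\forall w.\tag{2.1}$$
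*The mapping $P$ is $\lambda/(\lambda-\rho)$-Lipschitz, and the minimum value has gradient $2\lambda(x-Px)$. If $\lambda\ge2\rho$, then $I-P$ is nonexpansive.*

**Lemma 2.4** (see [12, Section 4.2]). *Let $N_x$, with $x$ in a compact interval, be differentiable convex functions on $\mathcal H$ whose values and gradients are continuous in $x$. Every subgradient of $\max_xN_x$ at $\zeta$ equals $\mathbb E\nabla N_X(\zeta)$ for a random variable $X$ taking values among the maximizing indices.*

**Lemma 2.5** (see [13]). *A Lipschitz mapping from a subset of a Hilbert space into a complete CAT(0) space extends to the whole Hilbert space with the same Lipschitz constant.*

An *invariant mean* for $T$ is a positive linear functional $\mu$ on the real functions that are bounded on bounded sets, with the following properties: $\mu(1)=1$, $\mu(g\circ T)=\mu(g)$, and $|\mu(g)|\le\sup_D|g|$ for some bounded set $D$ depending only on $\mu$. A bounded orbit gives the *orbit mean* $g\mapsto\operatorname{LIM}_ng(T^nx)$.

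In Hilbert space, $\mu$ has a barycenter $b_\mu$ and a radius $r_\mu\ge0$, characterized by
$$\mu(\|\cdot-x\|^2)=r_\mu^2+\|x-b_\mu\|^2.$$
If $T$ is uniformly $L$-Lipschitzian, taking $x=T^nb_\mu$ and using invariance gives
$$\|T^nb_\mu-b_\mu\|^2\le(L^2-1)r_\mu^2.\tag{2.2}$$

The following lemma is the key idea of Ma's theorem [6]. We prove it in the form needed here.

**Lemma 2.6.** *Let $T:\mathcal H\to\mathcal H$ be uniformly $L$-Lipschitzian with bounded orbits. For every invariant mean $\mu$ there is an invariant mean $\nu$ with $\nu(\|\cdot-b_\mu\|^2)\le(2L/\pi)^2r_\mu^2$.*

*Proof.* Put $b=b_\mu$ and $Y_t(n,y)=T^n(b+t(y-b))-b$ for $t\in[0,1]$. Use the semi-inner product $\operatorname{LIM}_n\mu_y\langle Y(n,y),Y'(n,y)\rangle$. The curve $Y_t$ is $Lr_\mu$-Lipschitz, and invariance of $\mu$ gives $\langle Y_0,Y_1\rangle=0$.

Let $\rho=\min_t\|Y_t\|$. If $\rho>0$, the normalized curve has length at least $\pi/2$ and at most $Lr_\mu/\rho$. Thus $\rho\le2Lr_\mu/\pi$. For a minimizing $t$, take $\nu(g)=\operatorname{LIM}_n\mu_y\,g(b+Y_t(n,y))$. □

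## 3 Main results

We first pass from a mapping to a PL function.

**Theorem 3.1.** *Let $T:C\to C$ be uniformly $L$-Lipschitzian with a bounded orbit, where $1\le L<\pi/2$. Put $q=2L/\pi$.*

*(i) For every $0<a<(1-q^2)/(1+q^2)$, there is a retraction of $\mathcal H$ onto $\operatorname{Fix}(T)$ that is $a$-Hölder on bounded sets.*

*(ii) $\operatorname{Fix}(T)$ is the zero set of a PL function on $\mathcal H$ with condition number $1+8q^2/(1-q^2)^2$.*

*Proof.* Composing $T$ with the metric projection onto $C$, we may assume that $C=\mathcal H$. The proof has three steps.

*Step 1. The least variance with a given barycenter.* Define
$$v(x)=\inf\Bigl\{\liminf_jr_{\mu_j}^2:\ b_{\mu_j}\to x\Bigr\},\qquad u(x)=\inf_w\bigl[v(w)+\|w-x\|^2\bigr],$$
where the $\mu_j$ are invariant means and $\inf\emptyset=\infty$. The epigraph of $v+\|\cdot\|^2$ is the closure of the nonempty convex set $\{(b_\mu,s):s\ge\mu(\|\cdot\|^2)\}$. Thus Lemma 2.3 applies with $\rho=1$.

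By (2.2), $v(x)=0$ implies $Tx=x$. Evaluation at a fixed point is an invariant mean, so $v$ vanishes exactly on $\operatorname{Fix}(T)$. The function $\sqrt u$ is $1$-Lipschitz, and Lemma 2.6 gives $u(b_\mu)\le q^2r_\mu^2$. Therefore
$$u\le q^2v.\tag{3.1}$$

*Step 2. The retraction.* Let $\lambda>1$ and let $P$ be as in Lemma 2.3. Add $(\lambda-1)v(w)$ to both sides of (2.1) and take the infimum over $w$. We get
$$\lambda u(x)\ge v(Px)+(\lambda-1)u(Px)+\lambda\|Px-x\|^2.$$
By (3.1),
$$u(Px)\le\gamma^2u(x),\qquad\gamma^2=\frac{\lambda}{\lambda-1+q^{-2}}<1.$$
Also $\|Px-x\|^2\le u(x)$ and $v(Px)\le\lambda u(x)$. Hence $P^nx$ converges to a zero of $v$, and $P$ fixes every such zero.

By Lemma 2.1, the limit is Hölder on bounded sets with exponent
$$\frac{\log(1/\gamma)}{\log(1/\gamma)+\log(\lambda/(\lambda-1))}.$$
As $\lambda\to\infty$, this tends to $(1-q^2)/(1+q^2)$, which proves (i).

*Step 3. The PL function.* Take $\lambda=2$ and put $f(x)=\min_w[v(w)+2\|w-x\|^2]$. Then $Z(f)=\operatorname{Fix}(T)$, and $\nabla f=4(I-P)$ is $4$-Lipschitz. With $b=Px$, inequality (2.1) gives
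$$v(b)\le v(w)+\|w-b\|^2+\|\nabla f(x)\|\,\|w-b\|.$$
Let $w$ run through a minimizing sequence for $u(b)$. By (3.1), we obtain $(1-q^2)\sqrt{v(b)}\le q\|\nabla f(x)\|$. Consequently,
$$f(x)=v(b)+\tfrac18\|\nabla f(x)\|^2\le\Bigl(\frac{q^2}{(1-q^2)^2}+\frac18\Bigr)\|\nabla f(x)\|^2.$$
This is (1.3) with $\beta=4$ and the stated condition number. □

For the converse, we place a ball of radius $\sqrt{2f(x)}$ over each $x$ and apply a version of Baillon's mapping [5] to it. Bending these balls in the direction of $\nabla f$ lowers the constant below $\pi/2$.

**Theorem 3.2.** *Let $f:\mathcal H\to[0,\infty)$ have a Lipschitz gradient. Let $\kappa$ be a condition number of $f$ if it is a PL function, and let $\kappa=\infty$ otherwise. Put*
$$L=\frac\pi2\Bigl(1+\frac1{64\kappa}\Bigr)^{-1}.$$
*There is a uniformly $L$-Lipschitzian self-mapping $T$ of $\mathcal H\oplus\ell^2$ with $\operatorname{Fix}(T)=Z(f)\times\{0\}$. If $\langle\nabla f(x),x\rangle\ge0$ whenever $\|x\|\ge R$, then $B_R\times B_{R'}$ is $T$-invariant for some $R'$.*

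*Proof.* Rescale $f$ so that $\beta=1/4$, and put $r=\sqrt{2f}$ and $\sigma=1/(4\kappa)$. Wherever $r>0$,
$$\sigma\le\|\nabla r\|^2\le\tfrac14.\tag{3.2}$$

*Step 1. A mapping of the unit ball into the unit sphere.* Put $\vartheta(t)=L(t+\sigma t^3/16)$, so that $\vartheta(1)=\pi/2$. For $w\in\ell^2$ with $t=\|w\|\le1$, let
$$V(w)=\cos\vartheta(t)\,e_1+\frac{\sin\vartheta(t)}t\,Sw.$$
This mapping is smooth, takes values of norm one, and equals $S$ on the unit sphere.

The inequality $\sin^2\vartheta\le\vartheta^2/(1+\vartheta^2/3)$ on $[0,\pi/2]$ gives $\sin\vartheta(t)\le Lt$. Also $\vartheta'(t)^2\le L^2(1+\sigma t^2/2)$. Splitting a vector $d$ into its radial and tangential parts, we obtain
$$\|V'(w)d\|^2\le L^2\Bigl(\|d\|^2+\frac\sigma2\langle w,d\rangle^2\Bigr).\tag{3.3}$$

*Step 2. Definition of $T$.* On the closed set $E=\{(x,z):\|z\|\ge r(x)\}$, let $T$ equal the linear isometry $U(x,z)=(x,Sz)$.

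Suppose now that $\|z\|\le r(x)$ and $r(x)>0$. For $0\le s\le1/2$, let $p_s$ solve $p_s+s\nabla f(p_s)=x$. By the contraction principle, $p_s$ is unique and locally Lipschitz in $(s,x)$. It minimizes $sf+\frac12\|\cdot-x\|^2$, so $r(p_s)$ is nonincreasing in $s$. Moreover, $r(p_s)>0$, since $r(p_s)=0$ would force $p_s=x$.

Thus $(1-2s)r(p_s)^2$ decreases from $r(x)^2$ to $0$, with difference quotients at most $-2r(p_{1/2})^2$. It equals $\|z\|^2$ for a unique $s$, which is locally Lipschitz in $(x,z)$. With $p=p_s$ and $w=z/r(p)$, we have
$$x=p+s\nabla f(p),\qquad z=r(p)w,\qquad s=\tfrac12(1-\|w\|^2).\tag{3.4}$$
Define $T(x,z)=(p,r(p)V(w))$.

The two definitions agree when $\|z\|=r(x)>0$. The bounds $r(p)\le r(x)$ and $\|p-x\|\le r(x)/4$ give continuity at $Z(f)\times\{0\}$. Hence $T$ is continuous.

*Step 3. The Lipschitz constant.* Along a segment outside $E$, all the quantities in (3.4) are locally Lipschitz, hence differentiable almost everywhere. Write
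$$h=\dot p,\quad k=s\,(\nabla f(p))^{\textstyle\cdot},\quad d=r(p)\dot w,\quad G=\nabla r(p),\quad a=\langle w,d\rangle.$$
Then $\|k\|\le\|h\|/8$, $\dot x=h+k-aG$ and $\dot z=d+\langle G,h\rangle w$. The cross terms $\pm2a\langle G,h\rangle$ cancel, so
$$\begin{aligned}\|\dot x\|^2+\|\dot z\|^2&\ge\|h+k\|^2-2a\langle G,k\rangle+a^2\|G\|^2+\|d\|^2\\&\ge\tfrac{47}{64}\|h\|^2+\|d\|^2+\tfrac\sigma2a^2.\end{aligned}$$
Here we used $2|a\langle G,k\rangle|\le\frac12a^2\|G\|^2+2\|k\|^2$ and (3.2). By (3.2) and (3.3), the squared speed of the image is
$$\|h\|^2+\langle G,h\rangle^2+\|V'(w)d\|^2\le\tfrac54\|h\|^2+L^2\bigl(\|d\|^2+\tfrac\sigma2a^2\bigr).$$
Since $L^2>2>80/47$, the mapping $T$ is $L$-Lipschitz along such segments. If a segment meets $E$, split it at its first and last points in $E$ and use $T=U$ at these two points. It follows that $T$ is $L$-Lipschitz.

*Step 4. Iterates and fixed points.* The range of $T$ lies in $E$, and $U(E)\subset E$. Thus $T^n=U^{n-1}T$ is $L$-Lipschitz. A fixed point lies in $E$ and satisfies $Sz=z$, so $z=0$ and $r(x)=0$. Conversely, all such points are fixed.

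Under the last hypothesis of the theorem, $\|p\|>R$ implies $\|x\|\ge\|p\|>R$ by (3.4). Hence $B_R\times B_{R'}$ is invariant for $R'=\sup_{B_R}r$. □

**Corollary 3.1.** *Let $F\subset\mathcal H$ be nonempty, closed and contained in a closed affine subspace of infinite codimension.*

*(i) $F$ is the fixed point set of a uniformly $L$-Lipschitzian self-mapping of $\mathcal H$, for some $L<\pi/2$, if and only if it is the zero set of a PL function on $\mathcal H$.*

*(ii) $F$ is always the fixed point set of a uniformly $\pi/2$-Lipschitzian self-mapping of $\mathcal H$.*

*Proof.* There is an isometry of $\mathcal H\oplus\ell^2$ onto $\mathcal H$ that sends $(x,0)$ to $x$ for $x\in F$. Thus (i) follows from Theorems 3.1 and 3.2.

For (ii), define $v$ and $f$ as in the proof of Theorem 3.1, using finitely supported probability measures on $F$ in place of invariant means. Since $\operatorname{dist}(b_\mu,F)\le r_\mu$, we have $Z(f)=F$. The gradient of $f$ is Lipschitz by Lemma 2.3, so Theorem 3.2 applies. □

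Next, we settle the Hölder part of Wiśnicki's question.

**Theorem 3.3.** *Let $C$ be a nonempty bounded closed convex subset of a uniformly convex Banach space. If $T:C\to C$ is uniformly $L$-Lipschitzian and (1.2) holds, then $\operatorname{Fix}(T)$ is a Hölder retract of $C$. The exponent depends only on $L$ and the modulus $\delta$.*

*Proof.* Constants in this proof may depend on $L$ and $\delta$. Since $\delta$ is continuous on $[0,2)$, we can choose $L'>L$ and $\lambda\in(0,1)$ with $\gamma_0:=L'(1-\delta(\lambda/L'))<1$. Choose $s\in(0,1)$ so small that
$$\lambda+s(L+1)\le\gamma:=1-s(1-\gamma_0).$$
Put $M=(L+1)L'/(L'-L)$ and $\rho(x)=\sup_n\|T^nx-x\|$. The function $\rho$ is $(L+1)$-Lipschitz.

Call $z$ *$(r,\tau)$-centered* if $\mu((\|\cdot-z\|-r)_+)\le\tau$ for some invariant mean $\mu$. If also $\tau\le r$, the triangle inequality and invariance give
$$\rho(z)\le(L+1)\mu(\|\cdot-z\|)\le2(L+1)r.\tag{3.5}$$

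*Step 1. One improvement.* Let $z$ be $(r,\tau)$-centered by $\mu$, where $0<\tau\le r$. Put $w_n=(\|T^nz-z\|-\lambda r)_+$, $w=\operatorname{LIM}_nw_n$ and
$$z'=z+\frac s2\,\frac{\operatorname{LIM}_nw_n(T^nz-z)}{\max\{w,\tau\}}.\tag{3.6}$$
The vector-valued limit is understood weakly and exists by reflexivity. We have $z'\in C$ and $\|z'-z\|\le s(L+1)r$. We claim that $z'$ is $(\gamma r,M\tau)$-centered.

If $w<\tau$, the orbit mean of $z$ proves the claim, because $(\|T^nz-z'\|-\gamma r)_+\le w_n$.

Suppose that $w\ge\tau$. For $n$ with $w_n>0$, let $m_n=(z+T^nz)/2$ and
$$b(y)=(\|y-z\|-r)_++(\|y-T^nz\|-Lr)_+.$$
Invariance gives $\mu(b)\le(L+1)\tau$. Both $\|y-z\|$ and $\|y-T^nz\|$ are at most $Lr+b(y)$. If $b(y)\le(L'-L)r$, uniform convexity gives $\|y-m_n\|\le\gamma_0r$. Otherwise, $\|y-m_n\|\le L'b(y)/(L'-L)$. Therefore
$$\mu\bigl((\|\cdot-m_n\|-\gamma_0r)_+\bigr)\le M\tau.$$
Now $z'=(1-s)z+s\bar m$, where $\bar m$ is in the closed convex hull of these $m_n$. The function $(z,r)\mapsto\mu((\|\cdot-z\|-r)_+)$ is convex and continuous, so the claim follows.

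*Step 2. A Lipschitz mapping that halves $\rho$.* Choose $m$ with $2(L+1)\gamma^m\le1/2$. If $\rho(x)>0$, start from $z_0=x$ and apply (3.6) with
$$r_j=\gamma^j\rho(x),\qquad\tau_j=M^{j-m}\gamma^m\rho(x)\le r_j$$
to obtain $z_1,\dots,z_m$. If $\rho(x)=0$, put all $z_j=x$. Let $Ax=z_m$. The orbit mean centers $z_0$, so Step 1 and (3.5) give
$$\rho(Ax)\le\tfrac12\rho(x),\qquad\|Ax-x\|\le K\rho(x).\tag{3.7}$$

Formula (3.6) does not involve $\mu$, and we show by induction that each $z_j$ is Lipschitz in $x$. Take $x,\tilde x$ with $\rho(x)\ge\rho(\tilde x)$ and $\rho(x)>0$. Let $N,D$ and $\tilde N,\tilde D$ be the corresponding numerators and denominators in (3.6). Put $\tilde Q=\tilde N/\tilde D$, with $\tilde Q=0$ if $\rho(\tilde x)=0$. The induction hypothesis and (3.5) give
$$\|N-\tilde N\|\le K\rho(x)\|x-\tilde x\|,\qquad|D-\tilde D|\le K\|x-\tilde x\|.$$
Also $D\ge c\rho(x)$ and $\|\tilde Q\|\le K\rho(x)$. Hence
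$$\|N/D-\tilde Q\|\le\frac{\|N-\tilde N\|+\|\tilde Q\|\,|D-\tilde D|}{D}\le K\|x-\tilde x\|.$$
Thus $A$ is Lipschitz. By (3.7) and Lemma 2.1, $\lim_nA^n$ is the required retraction. □

**Remark 3.1.** These results relate to earlier work as follows.

(i) Theorem 3.3 strengthens the continuous retraction of [8] under the same hypothesis.

(ii) Theorem 3.1 builds on Ma's lemma. We claim no priority for the bare existence of a Hölder retraction when $\sqrt2\le L<\pi/2$, which is close to the methods of [6, 7]. The point of part (i) is its explicit exponent, whose order is shown below to be optimal.

(iii) For $C^2$ functions, the PL inequality forces the minimizers to form a submanifold [14]. We shall see that a Lipschitz gradient allows them to form a snowflake.

## 4 Examples and applications

We now construct rough fixed point sets near both ends of the range of $L$. The first construction uses a chain function of the kind introduced for complexity lower bounds in [15]; see [16] for the PL setting. It also uses the regularization idea of [17].

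**Theorem 4.1.** *For every $\alpha\in(0,1/2]$, there is a PL function on a separable Hilbert space, with condition number at most $K/\alpha$, whose zero set is an $\alpha$-snowflake. There is also a uniformly $(\pi/2-c\alpha)$-Lipschitzian self-mapping of a bounded closed convex subset of such a space whose fixed point set is an $\alpha$-snowflake.*

*Proof.* Sequences indexed by $i\ge0$ are given the norm $\|y\|^2=\sum_i4^{-\alpha i}\|y_i\|^2$, and gradients refer to this norm. Shifts by one index have norm at most $2$.

*Step 1. A chain function.* Let $\psi(t)=\sin^2(\pi t/2)$ on $[0,1]$, extended by $0$ to the left and by $1$ to the right. Put $\phi(t)=\psi((1+t)/2)$. For a real sequence $t$, with $t_{-1}=1$, define
$$\chi(t)=\sum_{i\ge0}4^{-\alpha i}\bigl[1-\psi(t_{i-1})\phi(t_i)+\operatorname{dist}(t_i,[0,1])^2\bigr].$$
This function is nonnegative and vanishes only at $\mathbf 1=(1,1,\dots)$. If $\hat t_i$ is the projection of $t_i$ onto $[0,1]$, then
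$$(\nabla\chi)_i=-\psi(t_{i-1})\phi'(t_i)-4^{-\alpha}\psi'(t_i)\phi(t_{i+1})+2(t_i-\hat t_i).$$
Hence $\nabla\chi$ is $K$-Lipschitz, and
$$|(\nabla\chi)_i|\le K(|t_{i-1}|+|t_i|)\qquad(i\ge1).\tag{4.1}$$

The three terms of $(\nabla\chi)_i$ never have opposite signs. Thus $|(\nabla\chi)_i|\ge2|t_i-\hat t_i|$ always, and $|(\nabla\chi)_i|\ge c|1-t_i|$ if $t_{i-1}\ge1/2$.

Let $j$ be the first index with $t_j<1/2$, or $j=\infty$ if there is none. The indices $i\le j$ contribute at most $K\|\nabla\chi\|^2$ to $\|t-\mathbf 1\|^2$. In particular, $4^{-\alpha j}\le K\|\nabla\chi\|^2$. The remaining indices contribute at most $K4^{-\alpha j}/\alpha+K\|\nabla\chi\|^2$. Therefore
$$\chi(t)\le K\|t-\mathbf 1\|^2\le\frac K\alpha\|\nabla\chi(t)\|^2.\tag{4.2}$$

*Step 2. One center for many scales.* Let $\Gamma(x)$ be the function $\omega\mapsto e^{\mathrm ix\omega}$ in the complex $L^2$ space of the standard Gaussian measure, regarded as a real Hilbert space. Then $\langle\Gamma(x),\Gamma(y)\rangle=e^{-(x-y)^2/2}$ and $\|\Gamma''\|=\sqrt3$. Put $\gamma_i(x)=\Gamma(2^ix)$ for $x\in J=[0,1/25]$.

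For a random variable $X$ in $J$, with an independent copy $X'$, write
$$\bar\gamma_i=\mathbb E\gamma_i(X),\qquad\sigma_i^2=1-\|\bar\gamma_i\|^2=\mathbb E\bigl[1-e^{-4^i(X-X')^2/2}\bigr].$$
Then $\sigma_0\le1/25$ and $\sigma_i\le2\sigma_{i-1}$. We claim that some $\bar x\in J$ satisfies
$$\|\gamma_i(\bar x)-\bar\gamma_i\|\le\sigma_i/2\qquad\text{whenever }\sigma_i\le1/25.\tag{4.3}$$

Realize $X$ as a nondecreasing function on $(0,1)$ with Lebesgue measure. Let $A=[1/20,19/20]$ and $\bar x=\mathbb E[X\mid A]$. Suppose that $\sigma_i\le1/25$. The oscillation of $2^iX$ on $A$ is at most $1$, since otherwise $\sigma_i^2\ge(1-e^{-1/2})/200>1/625$. As $1-e^{-s}\ge3s/4$ on $[0,1/2]$, it follows that $\operatorname{Var}(2^iX\mid A)\le2\sigma_i^2$. Taylor's formula and the Cauchy–Schwarz inequality give, respectively,
$$\|\gamma_i(\bar x)-\mathbb E[\gamma_i(X)\mid A]\|\le2\sigma_i^2,\qquad\|\mathbb E[\gamma_i(X)\mid A]-\bar\gamma_i\|\le\sigma_i/3.$$
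This proves (4.3).

*Step 3. A nonsmooth PL inequality.* Let $\zeta=(t,\xi)$, where $\xi$ is a sequence in the space containing $\Gamma$. For a small absolute constant $\eta\in(0,1]$, define
$$U_x(\zeta)=\|(\xi_i-t_i\gamma_i(x))_i\|^2+\eta\chi(t),\qquad W=\min_{x\in J}U_x.$$
The values and gradients of $U_x$ are continuous in $x$, by dominated convergence. The zeros of $W$ are the points $(\mathbf 1,(\gamma_i(x))_i)$. They form an $\alpha$-snowflake, because their squared distances are comparable to $\sum_i4^{-\alpha i}\min\{1,4^i|x-y|^2\}$.

Fix $\zeta$. Let $X$ take values among the minimizing indices, and put $g=\mathbb E\nabla U_X(\zeta)$. We claim that
$$W(\zeta)\le\frac K\alpha\|g\|^2.\tag{4.4}$$
Put $d_i=\xi_i-t_i\bar\gamma_i$ and $\Sigma=\|(t_i\sigma_i)_i\|$. Averaging $U_X$ gives
$$W(\zeta)=\|d\|^2+\Sigma^2+\eta\chi(t).\tag{4.5}$$
The $\xi$-component of $g$ is $2d$. Its $t$-component has entries $2t_i\sigma_i^2-2\langle d_i,\bar\gamma_i\rangle+\eta(\nabla\chi)_i$. Consequently,
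$$\|d\|\le\|g\|,\qquad\|(2t_i\sigma_i^2)_i+\eta\nabla\chi\|\le2\|g\|.\tag{4.6}$$

Let $\mathcal B=\{i:\sigma_i>1/25\}$. For $i\in\mathcal B$, we have $i\ge1$ and $\sigma_{i-1}>1/50$. Thus (4.1) bounds the restriction of $\nabla\chi$ to $\mathcal B$ by $K\Sigma$ in norm. By (4.6),
$$\|t\,1_{\mathcal B}\|\le K(\|g\|+\eta\Sigma).$$
Now use $W(\zeta)\le U_{\bar x}(\zeta)$, together with (4.3) and (4.5):
$$\Sigma\le\|(\xi_i-t_i\gamma_i(\bar x))_i\|\le\|d\|+\tfrac12\Sigma+2\|t\,1_{\mathcal B}\|\le K\|g\|+(\tfrac12+K\eta)\Sigma.$$
The constants so far are independent of $\eta$. Fix $\eta$ with $K\eta\le1/4$. Then $\Sigma\le K\|g\|$, and (4.6) gives $\|\nabla\chi\|\le K\|g\|$. Combining these bounds with (4.2) and (4.5) proves (4.4).

*Step 4. Smoothing.* All the gradients $\nabla U_x$ are $\Lambda$-Lipschitz for an absolute constant $\Lambda\ge1$. Hence $\frac\Lambda2\|\cdot\|^2-W$ is a maximum of convex functions. Put $M=2\Lambda^2/\eta$ and
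$$f(y)=\max_\zeta\Bigl[W(\zeta)-\frac M2\|\zeta-y\|^2\Bigr].$$
By Lemma 2.3 applied to $-W$, the gradient of $f$ is $M$-Lipschitz and equals $M(\zeta-y)$ at the maximizing $\zeta$. The optimality condition and Lemma 2.4 show that this gradient is a vector $g$ as in Step 3. Therefore
$$0\le W(y)\le f(y)\le W(\zeta)\le\frac K\alpha\|\nabla f(y)\|^2.$$
If $W(y)=0$, then $W\le\frac\Lambda2\|\cdot-y\|^2$, so $f(y)=0$. Thus $Z(f)=Z(W)$, which proves the first assertion.

*Step 5. A bounded domain.* The mapping $t\mapsto\nabla\chi(t)-2t$ is bounded. With constants $K_\alpha$ depending on $\alpha$, it follows that
$$\langle g,\zeta\rangle\ge\tfrac23\eta\|\zeta\|^2-K_\alpha\|\zeta\|,\qquad\|g\|\le\Lambda\|\zeta\|+K_\alpha.$$
Since $y=\zeta-g/M$ and $\Lambda^2/M=\eta/2$, we obtain $\langle\nabla f(y),y\rangle\ge0$ for all large $\|y\|$. Apply Theorem 3.2 with $R$ so large that also $Z(f)\subset B_R$. □

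The second construction smooths a screw line of von Neumann and Schoenberg [18] over a Grushin-type half-plane. A shift mapping of Kakutani's type [19] then removes all fixed points away from the boundary line.

**Theorem 4.2.** *For all sufficiently small $\varepsilon>0$, there is a uniformly $L_\varepsilon$-Lipschitzian self-mapping of a bounded closed convex subset of a separable Hilbert space whose fixed point set is a $(1-\varepsilon)$-snowflake, where*
$$\log L_\varepsilon\le\tfrac12\varepsilon\log(1/\varepsilon)+K\varepsilon.$$
*In particular, for every $L>1$, such a fixed point set can fail to be a Lipschitz retract.*

*Proof.* *Step 1. A surface bounded by a snowflake.* Let $\mathcal K$ be the complex $L^2$ space on $(0,\infty)$ with measure $dm=2\varepsilon\omega^{2\varepsilon-3}d\omega$, regarded as a real space. Put $k(s)=\min\{1,(2-2s)_+\}$ and
$$\Theta(x,y)(\omega)=k(y\omega)e^{\mathrm ix\omega}-1\qquad(x\in\mathbb R,\ y\ge0).$$
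This defines a continuous mapping into $\mathcal K$. By scaling, $\|\Theta(x,0)-\Theta(x',0)\|$ is a positive multiple of $|x-x'|^{1-\varepsilon}$. Since $\omega^2dm=d(\omega^{2\varepsilon})$, differentiation for $y>0$ gives
$$\|\dot\Theta\|^2\le y^{-2\varepsilon}(\dot x^2+6\varepsilon\dot y^2).\tag{4.7}$$

For distinct points with $y\le y'$, write
$$\Delta=|x-x'|,\qquad Y=\max\{y',\Delta\},\qquad Q=Y^{-2\varepsilon}\Bigl(\Delta^2+\frac\varepsilon8(y'-y)^2\Bigr).$$
We have
$$\|\Theta(x,y)-\Theta(x',y')\|^2=\int\Bigl[(k(y\omega)-k(y'\omega))^2+4k(y\omega)k(y'\omega)\sin^2\frac{\Delta\omega}2\Bigr]dm.$$
If $y'>0$, then $k(y\omega)-k(y'\omega)\ge(y'-y)/(2y')$ on $[3/(4y'),1/y']$. Thus the first term contributes at least $\frac\varepsilon8(y'-y)^2Y^{-2\varepsilon}$.

For the second term, integrate over $(0,1/(2Y)]$ and use $4\sin^2(s/2)\ge s^2-s^4/12$. Its contribution is at least $(1-2\varepsilon)\Delta^2Y^{-2\varepsilon}$. Hence
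$$\|\Theta(x,y)-\Theta(x',y')\|^2\ge(1-2\varepsilon)Q.\tag{4.8}$$

*Step 2. A left inverse.* Give the open half-plane the Riemannian metric $y^{-2\varepsilon}(dx^2+\frac\varepsilon{16}dy^2)$, with distance $d$. Join the two points by the path with affine first coordinate and second coordinate
$$(1-s)y+sy'+\Delta\min\{s,1-s\}\ \ge\ Y\min\{s,1-s\}\qquad(0\le s\le1).$$
The energy of this path gives
$$d^2\le\frac{4^\varepsilon(1+\varepsilon/8)}{1-2\varepsilon}\,Q.\tag{4.9}$$
By (4.7)–(4.9), $d^2$ is comparable to $Q$, so the completion $\mathcal G$ is the closed half-plane.

We claim that $\mathcal G$ is CAT(0). After rescaling $y$, the metric is $e^{2\varphi(y)}(dx^2+dy^2)$ with $\varphi$ convex and decreasing. For $y_0>0$, extend $\varphi|_{[y_0,\infty)}$ to a smooth convex decreasing function on $\mathbb R$. This gives a complete simply connected surface of nonpositive curvature. Both there and in $\mathcal G$, replacing $y$ by $\max\{y,y_0\}$ does not lengthen curves. Thus $\{y\ge y_0\}$ is CAT(0) in the metric $d$. The increasing union of these sets and its completion are also CAT(0); see [20, Chapters II.1 and II.3].

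By (4.8), (4.9) and Lemma 2.5, there is a $(1+K\varepsilon)$-Lipschitz mapping $D:\mathcal K\to\mathcal G$ with $D\Theta=I$.

*Step 3. The mapping.* Use the coordinate $h=y^{1-\varepsilon}$ from now on, and put $\nu=\varepsilon/(1-\varepsilon)$. For small $\varepsilon$, the metric of $\mathcal G$ dominates $h^{-2\nu}dx^2+\frac\varepsilon{16}dh^2$, while (4.7) gives
$$\|\dot\Theta\|^2\le h^{-2\nu}\dot x^2+11\varepsilon\dot h^2.\tag{4.10}$$
Let $C=B_{8\sqrt\varepsilon}\times B_1\subset\mathcal K\oplus\ell^2$. Integrating (4.10) along vertical segments and the line $h=1$ shows that $\Theta([0,\sqrt\varepsilon]\times[0,1])\subset B_{8\sqrt\varepsilon}$.

For $(\zeta,z)\in C$, write $D\zeta=(x,h)$. Since $D0=(0,0)$, we have $h\le64$. Let $\hat x$ be the projection of $x$ onto $[0,\sqrt\varepsilon]$, and let $\hat h=\min\{h,1\}$. Define
$$z'=Sz+\frac{\sqrt\varepsilon}8(\hat h-\|z\|)_+e_1,\qquad T(\zeta,z)=\bigl(\Theta(\hat x,\|z'\|),z'\bigr).$$
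Then $\sqrt\varepsilon\,h/1024\le\sqrt\varepsilon\,\hat h/16\le\|z'\|\le1$. In particular, $T(C)\subset C$.

To estimate the Lipschitz constant, temporarily replace $h$ by $\max\{h,h_0\}$, where $0<h_0<1$. This does not increase the Lipschitz constant of $D$. Along a segment, (4.10) bounds the squared speed of the image almost everywhere by
$$\begin{aligned}\|z'\|^{-2\nu}\dot x^2+(1+11\varepsilon)\|\dot z'\|^2&\le\Bigl(\frac{1024}{\sqrt\varepsilon}\Bigr)^{2\nu}h^{-2\nu}\dot x^2+\frac\varepsilon{16}\dot h^2+(1+K\varepsilon)\|\dot z\|^2\\&\le(1+K\varepsilon)\Bigl(\frac{1024}{\sqrt\varepsilon}\Bigr)^{2\nu}\bigl(\|\dot\zeta\|^2+\|\dot z\|^2\bigr).\end{aligned}$$
Letting $h_0\to0$ gives the required Lipschitz bound for $T$.

Finally, $T$ maps $C$ into the set
$$\{(\Theta(x,\|z\|),z):0\le x\le\sqrt\varepsilon,\ \|z\|\le1\}.$$
On this set it acts as the isometry $(\zeta,z)\mapsto(\zeta,Sz)$. Thus all iterates have the same Lipschitz bound, and $\operatorname{Fix}(T)=\{(\Theta(x,0),0):0\le x\le\sqrt\varepsilon\}$. The last assertion follows from Lemma 2.2. □

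We can now combine the estimates.

**Theorem 4.3.** *For $1<L<\pi/2$, we have $\alpha^*(L)<1$ and*
$$\frac2\pi\Bigl(\frac\pi2-L\Bigr)\le\frac{\pi^2-4L^2}{\pi^2+4L^2}\le\alpha^*(L)\le K\Bigl(\frac\pi2-L\Bigr).$$
*Moreover,*
$$\alpha^*(1+\theta)=1-(2+o(1))\frac{\theta}{\log(1/\theta)}\qquad(\theta\downarrow0).$$

*Proof.* The lower bound is Theorem 3.1(i). For the upper bound, use Theorem 4.1 and Lemma 2.2 with $\alpha=(\pi/2-L)/c$ if this number is at most $1/2$. Otherwise, use $\alpha^*(L)\le1$.

Theorem 4.2 and Lemma 2.2 give $\alpha^*(L)<1$. They also give the asymptotic upper bound, since $L_\varepsilon\le1+\theta$ for a suitable $\varepsilon=(2-o(1))\theta/\log(1/\theta)$.

The matching lower bound comes from Wiśnicki's iteration [10]. Let $Ax$ be the barycenter of the orbit mean of $x$, and put $\varrho(x)^2=\operatorname{LIM}_n\|T^nx-x\|^2$. The mapping $A$ is $L$-Lipschitz and $\|Ax-x\|\le\varrho(x)$. By (2.2), $\varrho(Ax)\le\sqrt{L^2-1}\,\varrho(x)$. For $L<\sqrt2$, Lemma 2.1 therefore gives
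$$\frac1{\alpha^*(L)}-1\le\frac{2\log L}{\log(1/(L^2-1))}.$$
Put $L=1+\theta$ and let $\theta\downarrow0$. □

**Remark 4.1.** The remark following Theorem 2 in the arXiv version of [10] records the exponent obtained with $L^2-1$ in place of $\sqrt{L^2-1}$. The estimate proved there concerns squared norms, and Theorem 4.2 shows that the square root is necessary.

**Corollary 4.1.** *For a PL function with condition number $\kappa\ge2$, the limit of gradient descent with step $1/\beta$ is $1/(3\kappa)$-Hölder in the initial point on bounded sets. The order $1/\kappa$ cannot be improved in general, even by another retraction onto the minimizer set.*

*Proof.* The mapping $A=I-\nabla f/\beta$ is $2$-Lipschitz. It satisfies $f(Ax)\le(1-1/\kappa)f(x)$ and $\|Ax-x\|^2\le2f(x)/\beta$. Apply Lemma 2.1. Optimality follows from Theorem 4.1 and Lemma 2.2. □

**Remark 4.2.** Return to problem (1.1), and suppose that $\theta_k\to0$ is replaced by $\theta_k\le\theta$ for some $\theta>0$. Theorem 4.2 provides a constraint set $\Omega=\operatorname{Fix}(T)$ that is an arc containing no nonconstant rectifiable curve. Choose two points of $\Omega$ whose midpoint $u$ is outside $\Omega$. For the strongly monotone bifunction $\Psi(x,y)=\langle x-u,y-x\rangle$, problem (1.1) then has no solution, because averaging its inequality over those two points would give $x^*=u$.

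Some structure does remain. If $1+\theta<\pi/2$ and $\operatorname{Fix}(T)\ne\emptyset$, Theorem 3.1 expresses the fixed point constraint as a lower-level minimization problem with a PL objective.

## 5 Conclusions

Up to isometry, the nonempty fixed point sets of uniformly Lipschitzian mappings with $L<\pi/2$ in Hilbert spaces coincide with the minimizer sets of PL functions. Under the Goebel–Kirk hypotheses, a fixed point set is always a Hölder retract but need not be a Lipschitz retract. In Hilbert space, we have determined the order of the best exponent at $\pi/2$ and its leading correction at $1$.

Two quantitative questions remain open. We do not know the exact value of $\alpha^*(L)$ inside the interval. Also, Theorem 3.1 gives a condition number of order $(\pi/2-L)^{-2}$, whereas Theorem 4.1 and Corollary 4.1 show only that order $(\pi/2-L)^{-1}$ is necessary.

## References

1. He, L., Cui, Y.-L., Ceng, L.-C., Zhao, T.-Y., Wang, D.-Q., Hu, H.-Y.: Strong convergence for monotone bilevel equilibria with constraints of variational inequalities and fixed points using subgradient extragradient implicit rule. J. Inequal. Appl. **2021**, 146 (2021)
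2. Goebel, K., Kirk, W.A.: A fixed point theorem for asymptotically nonexpansive mappings. Proc. Am. Math. Soc. **35**, 171–174 (1972)
3. Goebel, K., Kirk, W.A.: A fixed point theorem for transformations whose iterates have uniform Lipschitz constant. Stud. Math. **47**, 135–140 (1973)
4. Lifschitz, E.A.: A fixed point theorem for operators in strongly convex spaces. Voronež. Gos. Univ. Trudy Mat. Fak. **16**, 23–28 (1975)
5. Baillon, J.-B.: Quelques aspects de la théorie des points fixes dans les espaces de Banach I. Séminaire d'Analyse Fonctionnelle, Exp. VII. École Polytechnique (1978–1979)
6. Ma, Y.: The sharp fixed-point threshold for uniformly Lipschitzian maps on Hilbert and CAT(0) spaces. arXiv:2612.05799 (2026)
7. The exact fixed point threshold for uniformly Lipschitzian mappings in Hilbert space. arXiv:2612.23254 (2026)
8. Sędłak, E., Wiśnicki, A.: On the structure of fixed-point sets of uniformly Lipschitzian mappings. Topol. Methods Nonlinear Anal. **30**, 345–350 (2007)
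9. Pérez García, V., Fetter Nathansky, H.: Fixed points of periodic mappings in Hilbert spaces. Ann. Univ. Mariae Curie-Skłodowska, Sect. A **64**, 37–48 (2010)
10. Wiśnicki, A.: Hölder continuous retractions and amenable semigroups of uniformly Lipschitzian mappings in Hilbert spaces. Topol. Methods Nonlinear Anal. **43** (2014). arXiv:1204.6464
11. Polyak, B.T.: Gradient methods for the minimisation of functionals. USSR Comput. Math. Math. Phys. **3**, 864–878 (1963)
12. Ioffe, A.D., Tihomirov, V.M.: Theory of Extremal Problems. North-Holland, Amsterdam (1979)
13. Lang, U., Schroeder, V.: Kirszbraun's theorem and metric spaces of bounded curvature. Geom. Funct. Anal. **7**, 535–560 (1997)
14. Rebjock, Q., Boumal, N.: Fast convergence to non-isolated minima: four equivalent conditions for $C^2$ functions. arXiv:2303.00096 (2023)
15. Carmon, Y., Duchi, J.C., Hinder, O., Sidford, A.: Lower bounds for finding stationary points I. Math. Program. **184**, 71–120 (2020)
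16. Yue, P., Fang, C., Lin, Z.: On the lower bound of minimizing Polyak–Łojasiewicz functions. In: Proceedings of the Conference on Learning Theory (2023)
17. Lasry, J.-M., Lions, P.-L.: A remark on regularization in Hilbert spaces. Isr. J. Math. **55**, 257–266 (1986)
18. von Neumann, J., Schoenberg, I.J.: Fourier integrals and metric geometry. Trans. Am. Math. Soc. **50**, 226–251 (1941)
19. Kakutani, S.: Topological properties of the unit sphere of a Hilbert space. Proc. Imp. Acad. Tokyo **19**, 269–271 (1943)
20. Bridson, M.R., Haefliger, A.: Metric Spaces of Non-Positive Curvature. Springer, Berlin (1999)
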